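\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mS}{\mathtt{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{alg}[theorem]{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title[Decompositions of nearly generic length]
{Approximate Symmetric Tensor Decompositions of Nearly Generic Length in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the cost of decomposing symmetric tensors near the generic rank.
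Let $N$ be the dimension of the space of symmetric tensors of order $m\ge3$
on $\C^{n+1}$. We give a randomized algorithm that approximates every such
tensor with entries in $\Q(\ii)$, up to any error $\eps$, by a sum of at most
$(1+O((\log N)^{-1/7}))\,N/(n+1)$ rank-one symmetric tensors.
Its expected bit complexity is polynomial in $N$, the input length and
$\log(1/\eps)$. Both bounds are uniform in $m$ and $n$, and no genericity is
assumed. The length is asymptotically optimal for worst-case inputs.
The algorithm performs a random walk on a curve of decompositions.
We bound its cost by a ratio of degrees of two fibers of decompositions,
and we prove that a few extra summands make this ratio polynomial.
\end{abstract}

\maketitle

\section{Introduction}

Fix integers $n\ge1$ and $m\ge3$. Let $\mS=\mS^m(\C^{n+1})$ be the space of
symmetric tensors of order $m$ on $\C^{n+1}$, and let
\[
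N:=\dim\mS=\binom{n+m}{m}.
\]
We identify tensors with forms of degree $m$. The rank-one tensor
$u^{\otimes m}$ is then the power $u^m$ of a linear form, and its entries are
the monomials of degree $m$ in the coordinates of $u$. We write $\|\mF\|$ for the
largest absolute value of an entry of $\mF$. A \emph{symmetric tensor
decomposition} (STD) of length $R$ is an identity $\mF=u_1^m+\cdots+u_R^m$.
The least possible $R$ is the rank of $\mF$.

Let $\Omega=\{(3,4),(4,2),(4,3),(4,4)\}$. Alexander and Hirschowitz \cite{AH}
proved the following for $(m,n)\notin\Omega$: for every $s$, the differential of
$(u_1,\ldots,u_s)\mapsto\sum u_i^m$ at a general point has rank
$\min\{s(n+1),N\}$. So a general tensor has rank
\[
r:=\Big\lceil\frac{N}{n+1}\Big\rceil,
\]
and every tensor is a limit of tensors of rank at most $r$. The theorem does not
say how to find the summands.

The main aim of Nie \cite{Nie} is to compute them at this generic rank.
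That paper has an algebraic method, which is guaranteed for general tensors but
relies on Gr\"obner bases. It also has a numerical method, which works well in
experiments but may fail. We ask how close to $r$ one can come with a method
that is both guaranteed and of polynomial cost.

\subsection{Existing work}

Catalecticant matrices, Hankel extensions and Koszul flattenings give
algorithms for STDs \cite{BCMT,OO}. Polynomial running times have been proved
for methods of this kind in \cite{KMW,SLK}, and under Kruskal's condition in
\cite{Siv}. These results recover an existing decomposition whose length is well
below the generic rank. They do not apply to a tensor with random entries.

For arbitrary tensors, the inductive constructions in \cite{BS,Jel} give
decompositions of length about $\binom{n+m-1}{n}$. This exceeds $r$ by a factor of
order $\min\{m,n\}$. The maximal rank is at most twice the generic rank
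\cite{BT}, but the proof starts from decompositions of general tensors.
Buczy\'nski and Micha{\l}ek \cite{BM} recently showed that nonsymmetric
$n\times n\times n$ tensors have maximal rank $n^2/3+O(n^{3/2})$. They use a
decomposition of zero at which the differential is surjective. An explicit point
of this kind also gives an algorithm, by Newton's method and scaling. This
approach cannot go below the maximal rank. For ternary forms the maximal rank is
at least about $m^2/4$ \cite{CCG}, while $r$ is about $m^2/6$.

Homotopy methods have been used at the generic rank in \cite{HOOS}, without a
complexity bound. The polynomial bounds in \cite{BP,BC,BCL,Lai} are average or
smoothed bounds for systems with random coefficients, or they depend
polynomially on a condition number. The equations of an STD are not random in
this sense. They also have many solutions at infinity, namely the relations
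$\sum u_i^m=0$. Near these the summands grow and cancel each other. It is not
even clear that good approximations can be written with polynomially many
digits. The general bounds on orders of degeneration are exponential \cite{LL},
and polynomial bounds are known for special classes \cite{GKO}.

\subsection{Degrees of fibers}\label{ssc:fib}

Assume $(m,n)\notin\Omega$. Put $M=r(n+1)$ and $d=M-N$, and let
\[
\varphi:\C^M\to\mS,\qquad (u_1,\ldots,u_r)\mapsto u_1^m+\cdots+u_r^m .
\]
Nie \cite{Nie} computes degrees of fibers of decompositions in small cases,
in the coordinates given by generating matrices. To do so he cuts a fiber with $d$
general linear equations. We use such degrees in the coordinates $u_i$, and we
allow a linear space of targets.

\begin{defi}
For a linear subspace $W\subseteq\mS$, let $\Delta(W)$ be the degree of the
affine variety $\varphi^{-1}(\mF+W)$ for a general $\mF$. When $W$ is spanned by
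$k$ general rank-one tensors, we write $\Delta_k$ for $\Delta(W)$.
\end{defi}

These degrees can be exponentially large. Our bounds involve only their ratios.

\subsection{Contributions}

Complexity means bit complexity. A Las Vegas algorithm uses random bits and
always returns a correct answer. The accuracy $\eps$ is a power of $1/2$.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a Las Vegas algorithm with the following
property. Given $n\ge1$, $m\ge3$, $\eps$, and any tensor
$\mF\in\mS^m(\C^{n+1})$ with entries in $\Q(\ii)$, it returns
$u_1,\ldots,u_R\in\Q(\ii)^{n+1}$ such that
\[
\|\mF-(u_1^m+\cdots+u_R^m)\|\le\eps,\qquad
R\le\Big(1+\frac{C}{(\log N)^{1/7}}\Big)\frac{N}{n+1}.
\]
Its expected running time is bounded by a fixed polynomial in $N$, the bit
length of $\mF$, and $\log(1/\eps)$.
\end{theorem}

Both the leading term and the error are necessary. If $R<N/(n+1)$, the tensors of
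rank at most $R$ lie in a hypersurface, so most inputs are at positive distance
from them. The error cannot be removed for all inputs, because some ternary
monomials have rank about $3r/2$ \cite{CCG}. To our knowledge, a polynomial time
bound at length $(1+o(1))r$ was not known even for general ternary forms.

The second result describes the cost of each length $r+k$. Let
\begin{equation}\label{eq:Lambda}
\Lambda:=N\big(3+\log\min\{m,n+1\}\big).
\end{equation}

\begin{theorem}\label{thm:trade}
Let $m\ge3$, $(m,n)\notin\Omega$ and $0\le k<N$.
\begin{itemize}
\item[(i)] Suppose an integer $\bar\gamma\ge\Delta_{k+1}/\Delta_k$ is given.
Then a Las Vegas algorithm approximates any $\mF$ with entries in $\Q(\ii)$, up to
error $\eps$, by a sum of $r+k$ powers. Its expected running time is polynomial in
$N$, $\bar\gamma$, the bit length of $\mF$, and $\log(1/\eps)$.
\item[(ii)] We have $\Delta_{k+1}/\Delta_k\le N e^{\Lambda/(k+1)}$.
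\end{itemize}
\end{theorem}

We do not obtain polynomial time at length exactly $r$. By part (i), it would
follow from a polynomial bound on the single ratio $\Delta_1/\Delta_0$.

The proof has three steps. First, a bound on a ratio of degrees yields a
plurisubharmonic function that is very negative wherever the summands blow up
or the Jacobian nearly vanishes. The algorithm never computes this function.
Second, we follow a solution curve by steps in uniformly random complex
directions. Such a walk is unlikely to make a plurisubharmonic function very
negative, and it reaches the target in polynomially many steps. These two steps
apply to any dominant polynomial map with integer coefficients, and they are
carried out in \S\ref{sc:inv}. Third, we show in \S\ref{sc:deg} that the ratio of
degrees is polynomial modulo a subspace whose elements have border rank $o(r)$.
The algorithm for tensors is assembled in \S\ref{sc:std}.

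Several ideas are borrowed. The walk combines path lifting, as in Smale
\cite{Sma}, with Muller's walk on spheres \cite{Mul}. The auxiliary polynomials in
Lemma~\ref{lm:siegel} resemble those used to compare heights on plane curves
\cite{Hab}. Lemma~\ref{lm:mono} is an instance of the reverse
Khovanskii--Teissier inequality \cite{LX,JL}.

\section{Preliminaries}\label{sc:pre}

\noindent{\bf Notation.}
Vectors carry the maximum norm, and matrices carry the induced operator norm. For a
number or a vector $z$, put $\br{z}=\max\{1,\|z\|\}$. Logarithms are natural.
Integer parameters defined through logarithms may be rounded up by a bounded
amount. A \emph{soft test} of $x\le y$, for nonnegative reals, is a numerical test
that accepts if $x\le y$ and rejects if $x>2y$.

\subsection{Three classical results}

We use the following facts.
\begin{itemize}
\item \emph{Siegel's lemma} \cite[\S2.9]{BG}. Consider a homogeneous linear
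system of rank $\nu'<\nu$ in $\nu$ unknowns, with integer coefficients of absolute
value at most $c$, where $c\ge1$. It has a nonzero integer solution of norm at most
$(\nu c)^{\nu'/(\nu-\nu')}$.
\item \emph{Mahler measure} \cite[\S1.6]{BG}. For a nonzero
$P\in\Z[z_1,\ldots,z_M]$, the function $\log|P|$ is integrable on the torus
$|z_1|=\cdots=|z_M|=1$, and its mean is nonnegative.
\item \emph{Siu's inequality} \cite[Theorem~2.2.15]{Laz}. Let $\alpha,\beta$ be nef
$\Q$-divisors on an irreducible projective variety of dimension $q+1$. If
$\alpha^{q+1}>(q+1)\alpha^q\beta$, then $\alpha-\beta$ is big.
\end{itemize}

\subsection{Regular solutions}\label{ssc:reg}

A solution of a square polynomial system is \emph{regular} if the Jacobian
determinant does not vanish there. By B\'ezout's theorem, the number of regular
solutions is at most the product of the degrees. Suppose the system depends
polynomially on parameters. Regular solutions persist under perturbation, so
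their number is largest for general parameters. For a dominant map
$\Phi:\C^M\to\C^M$, a general fiber consists of $[\C(z):\C(\Phi)]$ regular
solutions.

In particular, $\Delta(W)$ is the number of regular solutions of
\begin{equation}\label{eq:slice}
\varphi(z)\in\mF+W,\qquad\lambda(z)=c,
\end{equation}
for a general linear map $\lambda:\C^M\to\C^{d+\dim W}$ and general $\mF,c$. No other
choice of $\lambda,\mF,c$ gives more regular solutions.

\begin{lemma}\label{lm:spec}
Consider $\nu$ equations in $\nu$ unknowns and some parameters, of total degree at
most $\delta$ in all of them. Let $D^*$ be the number of regular solutions for
general parameters. Choose $s$ of the parameters independently and uniformly from
$\{1,\ldots,\Gamma\}$. With probability at least
$1-s(\nu\delta+1)\delta^\nu/\Gamma$, there are still $D^*$ regular solutions for
general values of the remaining parameters.
\end{lemma}

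\begin{proof}
We specialize one parameter $\omega$ at a time. Work over the algebraic closure of
the field generated by the other free parameters. Add an unknown $v$ and the
equation $v\cdot\mathrm{Jac}=1$. If $D^*>0$, we get a smooth affine curve, \'etale
over the $\omega$-line, of degree at most $(\nu\delta+1)\delta^\nu$. Its smooth
completion has at most that many additional points. On the completion, $\omega$
takes every value $D^*$ times, counting multiplicities. So the number of regular
solutions drops only at the values that $\omega$ takes at the additional points.
A union bound finishes the proof.
\end{proof}

\section{Inversion of polynomial maps}\label{sc:inv}

In this section $\Phi=(\Phi_1,\ldots,\Phi_M):\C^M\to\C^M$ is any polynomial map
with integer coefficients, given by its list of terms. Let $\delta\ge1$ bound its
degrees. Let $H\ge2$ bound the sum of the absolute values of the coefficients of
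each $\Phi_j$. Put $J=\det D\Phi$.

\begin{defi}
Suppose $\Phi$ is dominant. For each $i$, let $R_i(y,\zeta)$ be the irreducible
polynomial in $\Q[y_1,\ldots,y_M,\zeta]$ with $R_i(\Phi(z),z_i)=0$. Define
\[
\kappa(\Phi):=\max\Big\{1,\ \max_i\frac{\deg_yR_i}{\deg_\zeta R_i}\Big\},
\]
where $\deg_y$ is the total degree in $y$.
\end{defi}

The polynomial $R_i$ generates the ideal of all relations between $\Phi$ and
$z_i$, also over $\C$. Note that $\deg_\zeta R_i\ge1$. The number $\kappa(\Phi)$ is
unchanged by linear changes of coordinates in the target.

\begin{theorem}\label{thm:inv}
Let $\kappa,T$ be positive integers, and let $w\in\Q(\ii)^M$ with $\|w\|\le1$.
Algorithm~\ref{alg:walk} runs in time polynomial in $M,\delta,\kappa,\log T$ and the
bit lengths of $\Phi$ and $w$. It either fails or determines $z,z^0\in\C^M$ and
$t\in\C$ with
\[
\Phi(z)=\Phi(z^0)+tw,\qquad\|z^0\|=1,\qquad T/2\le|t|\le3T .
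\]
In the second case $\log\br{z}$ is polynomially bounded, and $z,z^0,t$ can be
computed to $b$ binary digits in time polynomial in $b$ and the same quantities.
If $\Phi$ is dominant and $\kappa\ge\kappa(\Phi)$, the probability of failure is at
most $1/5$.
\end{theorem}

\subsection{A barrier function}

In this subsection $\Phi$ is dominant and $\kappa\ge\kappa(\Phi)$ is an integer.

\begin{lemma}\label{lm:siegel}
Fix $i$, and let $D=\deg_\zeta R_i$ and $a=4M\kappa D$. There is a nonzero
$P\in\Z[z]$ such that
\[
|P(z)|\,\br{z_i}^D\le\big((8H)^4\br{\Phi(z)}\big)^a\qquad\text{for all }z\in\C^M.
\]
\end{lemma}

\begin{proof}
Let $E=\deg_yR_i\le\kappa D$. Put $\sigma=\binom{a+M}{M}$ and
$\sigma'=\binom{a-E+M}{M}$. Then
\[
\frac{\sigma'}{\sigma}=\prod_{j=1}^M\Big(1-\frac{E}{a+j}\Big)
\ge1-\frac{ME}{a}\ge\frac34 .
\]
Let $V_b$ be the space of polynomials in $\Q[y,\zeta]$ with $\deg_y\le a$ and
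$\deg_\zeta<b$. It has dimension $b\sigma$. Consider the substitution
$(y,\zeta)=(\Phi(z),z_i)$. It is injective on $V_D$. On $V_{3D}$ its kernel
contains a space of multiples of $R_i$ of dimension $2D\sigma'$. So the image of
$V_{3D}$ has dimension at most $3D\sigma-2D\sigma'\le\frac32D\sigma$.

We look for $P_0,P_1\in V_D$ with
\begin{equation}\label{eq:pade}
z_i^{2D}P_0(\Phi(z),z_i)=P_1(\Phi(z),z_i).
\end{equation}
Compare the coefficients of the monomials in $z$. This gives a linear system in
$\nu=2D\sigma$ unknowns, of rank at most $3\nu/4$. Its coefficients are integers of
absolute value at most $H^a$. Since $2D\le a$ and $\sigma\le2^{a+M}$, we have
$\nu\le8^a$. By Siegel's lemma there is a nonzero integer solution with
coefficients at most $(8H)^{3a}$. Hence
\[
|P_j(y,\zeta)|\le(8H)^{4a}\br{y}^a\br{\zeta}^{D-1}\qquad(j=0,1).
\]
Put $P(z)=P_0(\Phi(z),z_i)$. If $P$ were zero, then \eqref{eq:pade} and the
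injectivity on $V_D$ would give $P_0=P_1=0$. For $|z_i|\le1$, the claimed inequality
is the bound on $P_0$. For $|z_i|>1$, it follows from \eqref{eq:pade} and the bound
on $P_1$.
\end{proof}

\begin{prop}\label{pr:barrier}
There is a plurisubharmonic function $\Psi$ on $\C^M$ with these properties. It is
integrable on the unit torus, with nonnegative mean. Whenever $J(z)\ne0$,
\begin{equation}\label{eq:barrier}
\Psi(z)+\log\br{(z,1/J(z))}\le9M^3\delta\kappa\,\log\big((8H)^4\br{\Phi(z)}\big).
\end{equation}
\end{prop}

\begin{proof}
For each $i$, take $P$ and $D$ from Lemma~\ref{lm:siegel} and put
$\psi_i=D^{-1}\log|P|$. Then
$\psi_i+\log\br{z_i}\le4M\kappa\log((8H)^4\br{\Phi})$. Define
\[
\Psi=\log|J|+(M\delta+1)(\psi_1+\cdots+\psi_M).
\]
Its mean on the torus is nonnegative, by the bound on Mahler measures. Moreover,
\[
\log|J|+\log\br{1/J}=\log\br{J}\le M\log(M\delta H)+M\delta\log\br{z}.
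\]
So the left side of \eqref{eq:barrier} is at most
\[
M\log(M\delta H)+(M\delta+1)\sum_{i=1}^M\big(\psi_i+\log\br{z_i}\big),
\]
and this is at most the right side.
\end{proof}

\subsection{Radii of convergence}\label{ssc:rad}

We add the coordinate $v=1/J(z)$. For $Z=(z,v)\in\C^{M+1}$, put
\[
G(Z)=(\Phi(z),vJ(z)),\qquad\mathcal Z=\{Z:\ vJ(z)=1\}.
\]
Then $\det DG=J^2$. For $Z\in\mathcal Z$ there is a unique holomorphic germ
$g_Z(t)=\sum_jc_j(Z)t^j$ such that
\begin{equation}\label{eq:germ}
g_Z(0)=Z,\qquad G(g_Z(t))=G(Z)+t(w,0).
\end{equation}
Let $\rho(Z)$ be its radius of convergence. For $|s|<\rho(Z)$, the point
$Z'=g_Z(s)$ lies in $\mathcal Z$, and $g_{Z'}(t)=g_Z(s+t)$ for small $t$.

We fix the parameters
\[
A=\big\lceil9M^3\delta\kappa\log\big((8H)^4(H+17T)\big)\big\rceil,\qquad
B=3^{30A},\qquad Q=B^{c_*M^2\delta}.
\]
Here $c_*$ is an absolute integer constant. We take it so large that the following
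bounds hold on the polydisc $\|Z\|\le8B$:
\begin{itemize}
\item $\|G\|\le Q$ and $\|DG\|\le Q$, and $DG$ is $Q$-Lipschitz;
\item $\|DG(Z)^{-1}\|\le Q$ whenever $|vJ(z)|\ge1/2$.
\end{itemize}
The first bound holds because $G$ has degree at most $M\delta+1$, and the absolute
values of the coefficients of each component sum to at most $(M\delta H)^M\le B$. The second
follows from Cramer's rule, since $|J(z)|\ge1/(16B)$. Finally, put
$\rho_*=1/(4Q^3)$, and let $p$ be the least integer with $3Q(2/3)^p\le\rho_*$. The
numbers $\log Q$ and $p$ are polynomially bounded.

Suppose that $\|Y\|\le6B$, that the last coordinate of $G(Y)$ has modulus at least
$1/2$, and that $\|G(Y)-y\|\le\rho_*$. Then
\begin{equation}\label{eq:contr}
Z\mapsto Z-DG(Y)^{-1}\big(G(Z)-y\big)
\end{equation}
is a contraction, with factor $1/2$, of the ball of radius $1/(2Q^2)$ about $Y$.
Indeed, its derivative has norm at most $1/2$ on that ball, and it moves $Y$ by at
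most $1/(4Q^2)$. Its fixed point is the only solution of $G(Z)=y$ in the ball.

The next lemma does not use any assumption on $\kappa$.

\begin{lemma}\label{lm:cert}
Let $Z\in\mathcal Z$.
\begin{itemize}
\item[(i)] If $\|Z\|\le5B$, then $\rho(Z)\ge\rho_*$ and
$\|c_j(Z)\|\le6B\rho_*^{-j}$ for all $j$.
\item[(ii)] If $0<h\le8T$ and $\|c_j(Z)\|h^j\le2B$ for $0\le j\le p$, then
$\rho(Z)\ge h/2$, and $\|g_Z(t)\|\le5B$ for $|t|<h/2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Iterate \eqref{eq:contr} from $Y=Z$, with $y=G(Z)+t(w,0)$ and $|t|<\rho_*$. The
iterates are holomorphic in $t$ and converge uniformly. Their limit solves
\eqref{eq:germ} and has norm at most $6B$. Now apply Cauchy's estimates.

(ii) Let $\bar g(t)=\sum_{j\le p}c_j(Z)t^j$. Its norm is at most $8B$ for
$|t|\le3h/4$, and at most $4B$ for $|t|\le h/2$. The polynomial
\[
G(\bar g(t))-G(Z)-t(w,0)
\]
vanishes to order at least $p+1$ at $0$. Its norm is at most $2Q+6T\le3Q$ for
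$|t|\le3h/4$. By the Schwarz lemma, its norm is at most $\rho_*$ for $|t|\le h/2$.
So we may iterate \eqref{eq:contr} from $Y=\bar g(t)$, with $y=G(Z)+t(w,0)$. The limit
is a holomorphic solution of \eqref{eq:germ} on $|t|<h/2$, within distance $1$ of
$\bar g$.
\end{proof}

\subsection{A random walk}

Put $X_*=\log(24T/\rho_*)$ and $K=\lceil5120X_*^2\rceil$. The \emph{candidates} are
the numbers $h=8T/2^j$ with $j\ge0$ and $h>\rho_*/4$.

\begin{alg}\label{alg:walk}
A random walk on the preimage of a line.
\begin{itemize}
\item[{\bf Input:}] $\Phi,\kappa,T,w$ as in Theorem~\ref{thm:inv}.
\item[{\bf Output:}] A triple $(z,z^0,t)$, or failure.
\item[Step 0:] Choose $z^0$ uniformly on the unit torus. Fail if a soft test of
$1/B\le|J(z^0)|$ rejects. Otherwise put $Z_0=(z^0,1/J(z^0))$, $t_0=0$ and $k=0$.
\item[Step 1:] For each candidate $h$, apply a soft test of
$\max_{j\le p}\|c_j(Z_k)\|h^j\le B$. Let $h_k$ be the largest accepted candidate.
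Fail if there is none.
\item[Step 2:] Choose $s_k$ uniformly on the circle $|s|=h_k/4$. Put
$Z_{k+1}=g_{Z_k}(s_k)$ and $t_{k+1}=t_k+s_k$.
\item[Step 3:] If a soft test of $T\le|t_{k+1}|$ accepts, output the first $M$
coordinates of $Z_{k+1}$, together with $z^0$ and $t_{k+1}$. Otherwise increase $k$
by one. Fail if $k=K$, and go to Step~1 if not.
\end{itemize}
\end{alg}

The random angles are real numbers whose binary digits are drawn when needed. Thus
$Z_k$ and $t_k$ are exact quantities, and the algorithm stores approximations of
them. The angle of $s_k$ is independent of everything used before it is drawn.

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
By Lemma~\ref{lm:cert}(ii), Step~2 is well defined and $\|Z_k\|\le5B$ for all $k$.
We have $G(Z_k)=(\Phi(z^0)+t_kw,1)$. Also $|t_k|<T$ whenever Step~1 is executed, and
$|s_k|\le2T$. So any output has the stated properties.

\smallskip\noindent\emph{Cost.}
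Suppose $Z_k$ is known within $Q^{-5}$. The value $G(Z_k)$ is available to any
precision. So the contraction \eqref{eq:contr} gives $b$ digits of $Z_k$ in time
polynomial in $b$ and the input parameters. The Taylor coefficients satisfy
$DG(Z_k)c_1=(w,0)$ and
\[
DG(Z_k)\,c_j=-[t^j]\,G(c_0+c_1t+\cdots+c_{j-1}t^{j-1})\qquad(j\ge2),
\]
where $[t^j]$ extracts a coefficient. The right side is evaluated with truncated
power series, using a division-free algorithm for the determinant \cite{Ber}. By
Lemma~\ref{lm:cert}(i) and the bound on $DG^{-1}$, the $j$-th step of this recursion
loses a number of digits that is polynomial in $j,M,\delta$ and $\log Q$. Hence
polynomially many coefficients can be computed to polynomially many digits in
polynomial time. This suffices for Step~1. By Lemma~\ref{lm:cert}(ii) we have
$\|c_j\||s_k|^j\le5B\,2^{-j}$. So $O(\log Q)$ terms of the series give $Z_{k+1}$
within $Q^{-5}$. There are at most $K$ rounds, and the bounds on the cost follow.

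\smallskip\noindent\emph{The walk avoids the barrier.}
From now on $\Phi$ is dominant and $\kappa\ge\kappa(\Phi)$. View $\Psi$ as a function
of $Z$. We have $\|\Phi(z^0)\|\le H$. So \eqref{eq:barrier} gives
\begin{equation}\label{eq:A}
\Psi(Z)+\log\br{Z}\le A
\quad\text{if }Z\in\mathcal Z,\ \Phi(z)=\Phi(z^0)+tw,\ |t|\le17T.
\end{equation}
Put $Y_k=A-\Psi(Z_k)$, with $Y_0=A-\Psi(z^0)$, and keep this sequence constant after
the algorithm halts. Then $Y_k\ge0$ and $\E Y_0\le A$. The function
$\Psi\circ g_{Z_k}$ is subharmonic, and $s_k$ is uniform on a circle inside its
domain. So $(Y_k)$ is a nonnegative supermartingale. The maximal inequality gives
\begin{equation}\label{eq:doob}
\Pr\big(\sup\nolimits_kY_k>10A\big)\le1/10 .
\end{equation}
If $Y_0\le10A$, then $|1/J(z^0)|\le B$ by \eqref{eq:A}, so Step~0 does not fail.

\smallskip\noindent\emph{The steps are long.}
Suppose Step~1 is executed with index $k$ and $Y_k\le10A$. Write $\rho_k=\rho(Z_k)$
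and $\rho'=\min\{\rho_k,16T\}$. The function $\log\br{g_{Z_k}(t)}$ is nonnegative and
subharmonic. By \eqref{eq:A} and the mean value inequality for $\Psi$, its mean on
each circle $|t|=s<\rho'$ is at most $Y_k$. Use the Poisson kernel and let $s$ tend
to $\rho'$. We get
\[
\log\br{g_{Z_k}(t)}\le3Y_k\le\log B\qquad\text{for }|t|\le\rho'/2 .
\]
By Cauchy's estimates, every candidate $h\le\rho'/2$ is accepted. Since
$\rho'\ge\rho_*$, such a candidate exists. So Step~1 does not fail.

Call $k$ \emph{ordinary} if Step~1 is executed with index $k$, and $Y_k\le10A$, and
$h_k<8T$. In that case the candidate $2h_k$ was rejected, so $\rho'<4h_k\le16T$.
Together with Lemma~\ref{lm:cert}(ii), this gives
\begin{equation}\label{eq:long}
\rho_k<16T,\qquad\frac1{16}<\frac{|s_k|}{\rho_k}\le\frac12 .
\end{equation}

\smallskip\noindent\emph{There are few ordinary steps.}
Let $k$ be ordinary. The series $g_{Z_k}$ has a singular point $\zeta$ with
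$|\zeta|=\rho_k$. Hence $\rho_{k+1}\le|\zeta-s_k|\le24T$. Put $X_k=\log(24T/\rho_k)$ and
$\xi_k=-\log|1-s_k/\zeta|$. Then
\[
X_*\ge X_{k+1}\ge X_k+\xi_k\ge0 .
\]
Condition on the past. The variable $\xi_k$ has mean zero. By \eqref{eq:long}, its
variance is
\[
\frac12\sum_{j\ge1}\frac1{j^2}\Big(\frac{|s_k|}{\rho_k}\Big)^{2j}\ge\frac1{512}.
\]
So the conditional mean of $X_{k+1}^2$ is at least $X_k^2+1/512$. Let $\tau\le K$ be
the first index that is not ordinary. Summing over $k<\tau$ gives
$\E\tau\le512X_*^2$. Thus $\Pr(\tau=K)\le1/10$.

By \eqref{eq:doob}, with probability at least $4/5$ we have $\tau<K$ and $Y_k\le10A$
for all $k$. In that event, either the algorithm has produced its output before
reaching index $\tau$, or $h_\tau=8T$. In the second case $|s_\tau|=2T$, so
$|t_{\tau+1}|>T$, and it produces its output in Step~3.
\end{proof}

\section{Properties of the degrees of fibers}\label{sc:deg}

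We return to the map $\varphi$ of \S\ref{ssc:fib}, with $(m,n)\notin\Omega$. Note that
$N\ge(n+1)^2$, since $m\ge3$. For $y\in\mS$, we write $W+y$ for $W+\C y$.

\subsection{Two inequalities}

The first inequality limits the total growth of the degree.

\begin{lemma}\label{lm:total}
For every subspace $W$, we have $\Delta(W)\le e^\Lambda\Delta(0)$, with $\Lambda$ as in
\eqref{eq:Lambda}.
\end{lemma}

\begin{proof}
B\'ezout's theorem gives $\Delta(W)\le m^N$. This proves the claim when $m\le n+1$.

Put $s=r-1$. By the Alexander--Hirschowitz theorem, the differential of $\varphi$ at a
general point is surjective, and it is injective on the directions of
$u_1,\ldots,u_s$. So $\varphi$, together with $d$ suitable coordinates of $u_r$, is a
dominant square map. This map is invariant under permuting $u_1,\ldots,u_s$ and
multiplying them by $m$-th roots of unity. Hence $\Delta(0)\ge s!\,m^s$. We have
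\[
\frac{m^n}{2(n+1)!}\le\frac{N}{2(n+1)}\le s\le\frac{N}{n+1},\qquad
N-s\le ns+n+1 .
\]
Also $m^{n+1}\le e^{nm}\le e^N$. Therefore
\[
\frac{m^N}{s!\,m^s}\le m^{n+1}\Big(\frac{e\,m^n}{s}\Big)^s
\le e^N\big(2e(n+1)!\big)^s\le\big(2e^2(n+1)\big)^N .
\]
Since $2e^2<e^3$, the claim follows when $m>n+1$.
\end{proof}

The second inequality compares the growth caused by one new direction over two
nested subspaces.

\begin{lemma}\label{lm:mono}
Let $U\subseteq W$ be subspaces of $\mS$, and let $y\notin W$. Then
\[
\frac{\Delta(W+y)}{\Delta(W)}\le N\,\frac{\Delta(U+y)}{\Delta(U)} .
\]
\end{lemma}

\begin{proof}
Write $W=U\oplus U'$ and $q=\dim U'$. Let $\lambda:\C^M\to\C^{d+\dim U}$ be a general
linear map. Let $Y$ be a general fiber of the dominant map
\[
z\mapsto\big(\varphi(z)\bmod(W+y),\ \lambda(z)\big).
\]
It has pure dimension $q+1$. For some $\mF$, we have $\varphi(z)-\mF\in\C y\oplus U'\oplus U$
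on $Y$. The first two components define a map $Y\to\C\times\C^q$. Let $\bar Y$ be the
closure of its graph in $\PP^M\times\PP^1\times\PP^q$, and let $\alpha,\beta,\eta$ be the
three hyperplane classes. Cutting $\bar Y$ with general hyperplanes produces the
systems \eqref{eq:slice}. So
\[
\alpha^{q+1}=\Delta(W+y),\quad\alpha^q\beta=\Delta(W),\quad
\alpha\eta^q=\Delta(U+y),\quad\beta\eta^q=\Delta(U).
\]
The source $\C^M$ is irreducible. Hence the components of the geometric generic
fiber are conjugate, and they contribute equally to each of these four numbers.
We apply Siu's inequality on one component. It shows that $\alpha-c\beta$ is big for
all rational $c$ with $0<c<\alpha^{q+1}/((q+1)\alpha^q\beta)$. Since $\eta$ is nef, we get
$(\alpha-c\beta)\eta^q\ge0$. Thus
\[
\Delta(W+y)\,\Delta(U)\le(q+1)\,\Delta(W)\,\Delta(U+y).
\]
Finally, $q+1\le N$.
\end{proof}

\begin{lemma}\label{lm:chain}
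Let $y_1,\ldots,y_\nu\in\mS$. Suppose that for each $j$ there is a subspace $W_j$ that
contains all $y_i$ with $i\ne j$, does not contain $y_j$, and satisfies
$\Delta(W_j+y_j)=\gamma\,\Delta(W_j)$. Then $\gamma\le Ne^{\Lambda/\nu}$.
\end{lemma}

\begin{proof}
Let $U_j$ be the span of $y_1,\ldots,y_j$, with $U_0=0$. Then $U_{j-1}\subseteq W_j$. By
Lemma~\ref{lm:mono}, $\Delta(U_j)/\Delta(U_{j-1})\ge\gamma/N$. Multiply these inequalities
and apply Lemma~\ref{lm:total}.
\end{proof}

\subsection{Two families of subspaces}

We need a subspace $W$ whose elements are cheap to decompose, and for which
$\Delta(W+y)/\Delta(W)$ is small. For small $n$ the span of some powers will do. For
large $n$ we use products of linear forms. Write $\mS^j$ for the space of forms of
degree $j$. Let $N_2=\binom{n+2}{2}$ and
\[
L:=\min\Big\{\binom{n+m-2}{n},\
\Big\lceil\frac{N}{N_2}\log N_2\Big\rceil+\Big\lceil\frac{N}{N_2}\Big\rceil\Big\}.
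\]
Then $L\le N$, and
\begin{equation}\label{eq:chi}
L\le\chi\,\frac{N}{(n+1)^2},\qquad\chi:=\min\{m^2,\ 6+4\log(n+1)\}.
\end{equation}

\begin{lemma}\label{lm:span}
For general linear forms $\ell_1,\ldots,\ell_L$, we have
$\ell_1^{m-2}\mS^2+\cdots+\ell_L^{m-2}\mS^2=\mS$.
\end{lemma}

\begin{proof}
The condition is open, so one example suffices. If $L=\binom{n+m-2}{n}$, choose
powers $\ell_j^{m-2}$ that span $\mS^{m-2}$.

For the other value of $L$, give $\mS$ an inner product invariant under the unitary
group of $\C^{n+1}$, which acts irreducibly. Let $V\subset\mS$ have codimension $c>0$,
and let $V'=\ell^{m-2}\mS^2$ with $\ell\ne0$. Consider the product of the orthogonal
projectors onto $V^\perp$ and $gV'$, for a unitary $g$. By Schur's lemma its trace has
mean $cN_2/N$ over $g$. The trace is at most the rank, which is
$\dim(V+gV')-\dim V$. So adding a suitable $gV'$ lowers the codimension by at least
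$cN_2/N$, and hence by at least $1$. Start from $V=0$. After
$\lceil(N/N_2)\log N_2\rceil$ steps the codimension is at most $N/N_2$. After
$\lceil N/N_2\rceil$ more steps it is zero.
\end{proof}

\begin{defi}\label{df:fam}
We consider two families of subspaces $W$, each with its \emph{test tensors} $y$. The
letters $\ell,\ell_j,a,a',a_{ji}$ denote linear forms.
\begin{itemize}
\item[(I)] For $0\le k<N$, let $W=\mathrm{span}\{\ell_1^m,\ldots,\ell_k^m\}$ and
$y=\ell^m$.
\item[(II)] For $1\le k\le N$, let
\[
W=\sum_{j=1}^L\sum_{i=1}^k\ell_j^{m-2}a_{ji}\,\mS^1,\qquad
y=\ell_j^{m-2}aa'\quad(1\le j\le L).
\]
\end{itemize}
In each case, let $\gamma$ be the value of $\Delta(W+y)/\Delta(W)$ for general linear forms.
\end{defi}

In family (II), $\gamma$ does not depend on $j$, by symmetry. For general forms
$\ell_j$, the test tensors span $\mS$ in both families.

\begin{prop}\label{pr:ratio}
In family {\rm(I)}, we have $\gamma=\Delta_{k+1}/\Delta_k\le Ne^{\Lambda/(k+1)}$. In family
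{\rm(II)}, we have $\gamma\le Ne^{2\Lambda/(Lk^2)}$.
\end{prop}

\begin{proof}
For (I), apply Lemma~\ref{lm:chain} to $k+1$ general powers, with $W_j$ the span of all
but the $j$-th.

Consider (II). If a general $W$ equals $\mS$, then $\gamma=1$. Otherwise, by
Lemma~\ref{lm:span} and symmetry, $y\notin W$ for general forms and every $j$. Choose
general forms $\ell_j$ and $a_{j0},\ldots,a_{jk}$ for $1\le j\le L$. Consider the
$\nu=L\binom{k+1}{2}$ tensors
\[
y_{jii'}=\ell_j^{m-2}a_{ji}a_{ji'}\qquad(1\le j\le L,\ \ 0\le i<i'\le k).
\]
For each triple $(j,i,i')$ we build a member $W_{jii'}$ of family (II). For the index
$j$, we use the $k-1$ forms $a_{ji''}$ with $i''\notin\{i,i'\}$, and one new general
form. For each index $j'\ne j$, we use $a_{j'1},\ldots,a_{j'k}$.

The space $W_{jii'}$ contains each of the other $\nu-1$ tensors, because at least one
of its two factors $a$ has been used. The forms $a_{ji}$ and $a_{ji'}$ have not been
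used. So $(W_{jii'},y_{jii'})$ is a general pair as in Definition~\ref{df:fam}. Now
apply Lemma~\ref{lm:chain}, and note that $\nu\ge Lk^2/2$.
\end{proof}

\subsection{Random members of the families}

Choose the coefficients of the forms defining $W$, and the entries of an $M\times M$
matrix, independently and uniformly from $\{1,\ldots,N^{cN}\}$. Here $c$ is a large
absolute constant. Let $\lambda$ consist of the first $d+\dim W$ rows of the matrix.
Compute an integer matrix $\Pi$ with independent rows and kernel $W$. Put
\begin{equation}\label{eq:Phi}
\Phi(z)=\big(\Pi\varphi(z),\ \lambda(z)\big).
\end{equation}
This is a map $\C^M\to\C^M$ of degree at most $m$, with integer coefficients. Its bit
length is polynomial in $N$.

\begin{prop}\label{pr:kappa}
With probability at least $3/4$, the map \eqref{eq:Phi} is dominant and
$\kappa(\Phi)\le M\max\{1,\gamma\}$.
\end{prop}

\begin{proof}
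Let $\omega$ be the coefficients of the forms defining $W$. Let $k_0$ and $\Delta^*$ be
the values of $\dim W$ and $\Delta(W)$ for general $\omega$. From the natural spanning set
of $W$, choose $y_1(\omega),\ldots,y_{k_0}(\omega)$ that are independent for general
$\omega$. With $d+k_0$ linear forms $\lambda$, consider the square system
\begin{equation}\label{eq:lift}
\varphi(z)-\sum_{e=1}^{k_0}t_ey_e(\omega)=\mF,\qquad\lambda(z)=c'
\end{equation}
in the unknowns $z,t_1,\ldots,t_{k_0}$. It has at most $3N$ unknowns, total degree at most
$m+1$, and $N^{O(1)}$ parameters. For general parameters it has $\Delta^*\ge1$ regular
solutions.

By Lemma~\ref{lm:spec}, with probability at least $7/8$ this remains true for the random
$(\omega,\lambda)$ and general $(\mF,c')$. In that case the $y_e(\omega)$ are independent, so
they form a basis of $W$. Moreover, $\Phi$ is dominant of degree $\Delta^*$. In family (II),
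the conclusion of Lemma~\ref{lm:span} is the nonvanishing of a minor of degree at most
$Nm$. So it also holds for the random forms with probability at least $7/8$. Assume both
events.

The target of $\Phi$ is $\mS/W\oplus\C^{d+k_0}$. Choose a basis of it that consists of
classes of test tensors and of coordinate vectors of $\C^{d+k_0}$. Fix $i$ and put
$D=\deg_\zeta R_i$. For a basis vector $\eta$, let $E_\eta$ be the degree of $R_i$ in the
corresponding coordinate. Then $\deg_yR_i\le\sum_\eta E_\eta$.

Suppose $E_\eta>0$. Then the square map $\Phi'=(\Phi\bmod\eta,\ z_i)$ is dominant, and its
degree is
\[
[\C(z):\C(\Phi,z_i)]\cdot[\C(\Phi,z_i):\C(\Phi')]=\frac{\Delta^*}{D}\,E_\eta .
\]
If $\eta$ is a coordinate vector, the fibers of $\Phi'$ are instances of \eqref{eq:lift}
with another $\lambda$. So they have at most $\Delta^*$ regular points. If $\eta$ is the class
of a test tensor $y$, they are instances of \eqref{eq:lift} with $y$ added to the list
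$y_1,\ldots,y_{k_0}$ and with one more linear form. For general parameters that system has
$\gamma\Delta^*$ regular solutions, and no instance has more. In both cases
$E_\eta\le D\max\{1,\gamma\}$. Summing over $\eta$ completes the proof.
\end{proof}

\section{Symmetric tensor decompositions}\label{sc:std}

We use the walk to match $\mF$ modulo $W$, and then decompose the remainder in $W$
directly. For family (II), the remainder is handled by the identity
\begin{equation}\label{eq:four}
\ell^{m-2}ab=\frac{1}{4m(m-1)\theta^2}\sum_{\pm}
\Big(\big(\ell\pm\theta(a+b)\big)^m-\big(\ell\pm\theta(a-b)\big)^m\Big)+O(\theta^2),
\end{equation}
which follows from the binomial theorem.

\subsection{The algorithm}

\begin{alg}\label{alg:std}
A randomized method for approximate STDs.
\begin{itemize}
\item[{\bf Input:}] A tensor $\mF$ with entries in $\Q(\ii)$, an accuracy $\eps$, one of the
families of Definition~\ref{df:fam} with its number $k$, and an integer
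$\bar\gamma\ge\gamma$.
\item[{\bf Output:}] Vectors $u_1,\ldots,u_R\in\Q(\ii)^{n+1}$ with
$\|\mF-\sum u_i^m\|\le\eps$. Here $R=r+k$ for family (I), and $R=r+4Lk$ for family (II).
\item[Step 0:] Draw $W$ and $\lambda$, and form the map $\Phi$ in \eqref{eq:Phi}. Put
$\sigma=\lceil\br{\Pi\mF}\rceil$.
\item[Step 1:] Run Algorithm~\ref{alg:walk} with $\kappa=M\bar\gamma$, $T=8r\sigma/\eps$ and
$w=(\Pi\mF/\sigma,0)$. If it fails, go to Step~0. Otherwise let $(z,z^0,t)$ be its output.
\item[Step 2:] Take for $u_1,\ldots,u_r$ the $r$ blocks of $(\sigma/t)^{1/m}z$. Put
\[
\mF'=\mF-\frac{\sigma}{t}\big(\varphi(z)-\varphi(z^0)\big)\in W .
\]
\item[Step 3:] In family (I), write $\mF'=\sum_jc_j\ell_j^m$ and put
$u_{r+j}=c_j^{1/m}\ell_j$. In family (II), write
$\mF'=\sum_{j,i}\ell_j^{m-2}a_{ji}b_{ji}$ with linear forms $b_{ji}$. Replace each term by
four powers using \eqref{eq:four}, with total error at most $\eps/4$.
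\item[Step 4:] Round the vectors to $\Q(\ii)^{n+1}$, changing the sum of their powers by at
most $\eps/2$. Output them.
\end{itemize}
\end{alg}

\begin{prop}\label{pr:alg}
Let $(m,n)\notin\Omega$. Then Algorithm~\ref{alg:std} is correct. Its expected running time
is polynomial in $N$, $\bar\gamma$, the bit length of $\mF$, and $\log(1/\eps)$.
\end{prop}

\begin{proof}
By Theorem~\ref{thm:inv}, each run of Step~1 takes polynomial time. By
Proposition~\ref{pr:kappa} and Theorem~\ref{thm:inv}, it succeeds with probability at least
$\frac34\cdot\frac45>\frac12$. When it succeeds, we have
$\Pi\varphi(z)=\Pi\varphi(z^0)+(t/\sigma)\Pi\mF$. So $\mF'$ does lie in $W$, and
\[
\mF-\sum_{i=1}^ru_i^m-\mF'=-\frac{\sigma}{t}\,\varphi(z^0).
\]
Since $\|\varphi(z^0)\|\le r$ and $|t|\ge T/2$, the right side has norm at most $\eps/4$.
Steps~3 and~4 add errors of at most $\eps/4$ and $\eps/2$.

The coefficients in Step~3 are obtained from $\mF'$ by a rational linear map of polynomial
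bit length. By Theorem~\ref{thm:inv}, $\log\br{z}$ is polynomially bounded. So the same is
true for the logarithms of these coefficients, and for the logarithm of the constant implied
in \eqref{eq:four}. Hence $\theta$ can be chosen with polynomially many digits. For the same
reason, polynomially many digits of $z,z^0,t$ suffice in Steps~2--4, and
Theorem~\ref{thm:inv} supplies them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
Apply Propositions~\ref{pr:alg} and~\ref{pr:ratio} to family (I).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For bounded $N$, we expand $\mF$ in a fixed basis of $N$ powers and round the $m$-th roots of
the coefficients. The constant $C$ absorbs these cases. So assume that $N$ is large. In
particular, $(m,n)\notin\Omega$.

Put $\mathcal L=\log N$. From $N\ge2^{\min\{m,n\}}$ we get $\min\{m,n\}\le2\mathcal L$. Hence
$\Lambda=O(N\log\mathcal L)$. Also $r\le(1+N^{-1/2})N/(n+1)$, because $N\ge(n+1)^2$. It remains
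to choose a family for which $\gamma\le N^3$ and $R-r=O(\mathcal L^{-1/7})\,N/(n+1)$.

\smallskip\noindent\emph{Case 1: $n+1\le\mathcal L^{1/2}$.}
Take family (I) with $k=\lceil\Lambda/\mathcal L\rceil$, which is less than $N$. By
Proposition~\ref{pr:ratio}, $\gamma\le N^2$. Moreover,
\[
R-r=k=O\big(\mathcal L^{-1/2}\log\mathcal L\big)\frac{N}{n+1}.
\]

\smallskip\noindent\emph{Case 2: $n+1>\mathcal L^{1/2}$.}
Take family (II) with $k=\lceil(\Lambda/(L\mathcal L))^{1/2}\rceil$, which is at most $N$. By
Proposition~\ref{pr:ratio}, $\gamma\le N^3$. By \eqref{eq:chi},
\begin{equation}\label{eq:over}
R-r=4Lk\le4L+4\Big(\frac{\Lambda L}{\mathcal L}\Big)^{1/2}
\le4\Big(\frac{\chi}{n+1}+\Big(\frac{\chi\Lambda}{N\mathcal L}\Big)^{1/2}\Big)\frac{N}{n+1}.
\end{equation}
Since $\chi\le6+4\log(n+1)$, we have $\chi/(n+1)=O(\mathcal L^{-1/2}\log\mathcal L)$.

We claim that $\chi=O(\mathcal L^{2/3})$. If $m\le\mathcal L^{1/3}$, this follows from
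$\chi\le m^2$. If $n\le m$, then $n\le2\mathcal L$ and $\chi=O(\log\mathcal L)$. In the remaining
case $\mathcal L^{1/3}<m\le2\mathcal L$. Then $N\ge((n+m)/m)^m$ gives
\[
\log(n+1)\le\log m+\mathcal L/m=O(\mathcal L^{2/3}).
\]
This proves the claim. So the second term in the last bracket of \eqref{eq:over} is
$O(\mathcal L^{-1/6}(\log\mathcal L)^{1/2})$, which is $O(\mathcal L^{-1/7})$.

In both cases, Proposition~\ref{pr:alg} with $\bar\gamma=N^3$ completes the proof.
\end{proof}

\subsection{Some comparisons}

\begin{enumerate}
\item The proof gives better bounds when $m$ or $n$ is fixed, because then $\Lambda=O(N)$. For
fixed $n$, the length is $(1+O(1/\log m))\,r$. For fixed $m$, \eqref{eq:over} gives the length
$(1+O((\log n)^{-1/2}))\,r$.

\item The algebraic method of \cite{Nie} returns exact decompositions of length $r$ for general
tensors, and it finds all of them when $d=0$. Algorithm~\ref{alg:std} returns one approximate
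decomposition, which is slightly longer. In exchange, it applies to every tensor and has
polynomial expected cost. It does not try to find a short decomposition when $\mF$ has low rank.

\item The numerical method of \cite{Nie} is fast in practice, but it has no guarantee. Our bounds
are theoretical. The polynomials in them have large degree, and we have not implemented the
algorithm.

\item The extra summands are used only to bound a ratio of degrees. We do not know whether
$\Delta_1/\Delta_0$ is bounded by a polynomial in $N$. If it is, then Algorithm~\ref{alg:std} with
$W=0$ reaches the generic rank itself in polynomial expected time, for all $(m,n)\notin\Omega$.
\end{enumerate}

\end{document}
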